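\documentclass[12pt,onecolumn]{IEEEtran}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Os}{\mathcal{O}}

\title{A counting argument for infinitesimal\\ contraction in hybrid systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burden, Libby, and Coogan bound the intrinsic distance between trajectories of a hybrid system using matrix measures and saltation matrices.
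We give a shorter proof of their theorem, in corrected form, for non-Zeno systems with continuously differentiable components, transverse guards, and continuous flow.
If the bound failed for one pair of initial states, it would fail for every pair in an uncountable set, and this is impossible because there are only countably many mode sequences.
The argument needs no time-of-impact maps, and it removes an assumption on how the flow transports paths.
The correction is that initial distance must be measured along paths that stay in the forward-invariant region where the hypotheses hold, and that avoid interior guard points where the reset expands.
The earlier proof tacitly needs both restrictions, and we show that the statement is false if either is omitted.
\end{abstract}

\section{Introduction}

Contraction analysis estimates the distance between two trajectories from the linearization along single trajectories.
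For a smooth differential equation on a convex invariant set, an upper bound $c$ on the matrix measure of the Jacobian implies that distances grow by at most the factor $e^{ct}$~\cite{LS,Sontag}.
Extensions to discontinuous vector fields have been obtained by regularization~\cite{Fiore,Liu}, and criteria for hybrid limit cycles appear in~\cite{Tang}.

Burden and Coogan~\cite{BC} and Burden, Libby, and Coogan~\cite{BLC} treated hybrid systems with resets, with no condition on mode sequence or dwell time.
The main theorem of~\cite{BLC} asserts the same factor $e^{ct}$, for the intrinsic distance of~\cite{Metrization}, when the saltation matrices also have norm at most one.
Both papers transport a path by the flow, derive a variational equation with jumps for its tangent, and integrate along the transported path.
The delicate points are those where the mode sequence changes along the path, and they are controlled by a separate assumption.
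We know of no other proof in this generality.

This paper replaces that construction with two short steps.
Fix a time $T$ and a constant $K>e^{cT}$.
\begin{enumerate}
\item Among uncountably many initial states where the hypotheses apply, there are two whose separation grows by a factor of at most $K$ (Proposition~\ref{prop:pair}).
\item If the endpoints of a path of length $L$ are driven more than $KL$ apart, then the path contains uncountably many states, any two of which separate by a factor greater than $K$ (proof of Theorem~\ref{thm:main}).
\end{enumerate}
The first step is the pigeonhole principle followed by the linearization of three equations.
The second is the intermediate value theorem.
Neither step examines a change of mode sequence.

We do not prove~\cite[Thm.~1]{BLC} verbatim, because as printed it is false (Section~\ref{sec:necessity}).
Its proof applies the hypotheses along a nearly shortest initial path.
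However, that path may leave the region where the hypotheses hold, or it may pass through the interior of a guard, where the initial reset can expand even though the saltation matrix does not.
We call a path \emph{admissible} if it has neither defect, and we measure initial distance along admissible paths.
With this correction, Theorem~\ref{thm:main} has the same rate as~\cite{BLC} and covers the same non-Zeno systems with transverse guards and continuous flow.
These include systems with time-varying and overlapping guards, arbitrary norms, and modes of different dimensions.
The assumption on transported paths,~\cite[Assumption~2.3]{BLC}, is dropped.
Section~\ref{sec:disc} compares the two proofs and credits the classical ideas used in ours.

\section{Notation}

We write $\coprod$ for disjoint union, $D_t$ and $D_x$ for partial derivatives, and $\gamma(r^\pm)$ for one-sided limits.
Each mode has its own vector norm.
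All of these are written $|\cdot|$, and $\|\cdot\|$ is the induced norm of a linear map between the modes in question.
The matrix measure of a square matrix is $\mu(A)=\lim_{h\downarrow0}(\|I+hA\|-1)/h$.

\section{Preliminaries}
\label{sec:prelim}

We use the model of~\cite{BLC}.
The state space is $\D=\coprod_{j\in\J}\D_j$, where $\J$ is a finite set of \emph{modes} and $\D_j=\Rbb^{n_j}$.
Mode $j$ has a \emph{vector field} $\F_j:[0,\infty)\times\D_j\to\Rbb^{n_j}$ and a \emph{guard} $\G_j\subset[0,\infty)\times\D_j$.
The \emph{reset} is a map $\R:\G\to\D$, where $\G=\coprod_j\G_j$.
Put $\G_{j,j'}=\G_j\cap\R^{-1}(\D_{j'})$, and let $\G(t)$ and $\G_{j,j'}(t)$ denote the slices of these sets at time $t$.

\subsection{Components}

\begin{assum}[components]
\label{assum:system}
\leavevmode
\begin{itemize}
\item[1.1] Each $\F_j$ is globally Lipschitz and $C^1$.
\item[1.2] If $x\in\G(t)$, then $\R(t,x)\notin\G(t)$.
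\item[1.3] If $\G_{j,j'}\neq\emptyset$, there is a $C^1$ function $g_{j,j'}:[0,\infty)\times\D_j\to\Rbb$ with
$\G_{j,j'}\subset\{g_{j,j'}\le0\}\subset\G_j$,
and there is a $C^1$ map $\R_{j,j'}:\{g_{j,j'}\le0\}\to\D_{j'}$ that agrees with $\R$ on $\G_{j,j'}$.
\item[1.4] On $\G_{j,j'}$ we have $\dot g_{j,j'}:=D_tg_{j,j'}+D_xg_{j,j'}\,\F_j<0$.
\end{itemize}
\end{assum}

As in~\cite[Rem.~3]{BLC}, the inclusions in 1.3 hold at all times, so each $\G_j$ is closed.
We say that $x$ is \emph{strictly inside the guard} at time $t$ if $x\in\G_{j,j'}(t)$ and $g_{j,j'}(t,x)<0$ for some $j,j'$.
The \emph{saltation matrix}~\cite{AG} at $(t,x)\in\G_{j,j'}$ is
\begin{equation}
\label{eq:salt}
\Xi(t,x)=D_x\R+\frac{(\F^+-D_x\R\,\F^--D_t\R)\,D_xg}{\dot g}.
\end{equation}
Here $g$ and $\R$ stand for $g_{j,j'}$ and $\R_{j,j'}$, while $\F^-=\F_j(t,x)$ and $\F^+=\F_{j'}(t,\R(t,x))$.

\begin{rem}[flow within one mode]
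We use two textbook facts about the flow $\phi_j(t,s,x)$ of $\F_j$.
First, it is $C^1$ and, with $X=D_x\phi_j(t,s,x)$,
\begin{equation}
\label{eq:ode}
D_t\phi_j=\F_j(t,\phi_j),\qquad D_s\phi_j=-X\F_j(s,x);
\end{equation}
see~\cite[Ch.~V]{Hartman}.
Second, if $\mu(D_x\F_j)\le c$ along the solution between times $s$ and $t\ge s$, then $\|X\|\le e^{c(t-s)}$.
This is Coppel's inequality~\cite{Coppel}.
\end{rem}

\subsection{Trajectories and flow}

A trajectory follows the vector field of its mode until it first meets the guard, is reset by $\R$, and continues in the same way.
A state that starts in the guard is reset at once.
Trajectories are right-continuous, so they take their values outside the guard.
We write $\phi(t,0,x)$ for the state at time $t$ of the trajectory started from $x$ at time $0$.

Let $\sim_t$ be the equivalence relation on $\D$ generated by $x\sim_t\R(t,x)$ for $x\in\G(t)$.
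Let $\pi_t:\D\to\M_t$ be the projection onto the topological quotient.

\begin{assum}[flow]
\label{assum:flow}
\leavevmode
\begin{itemize}
\item[2.1] Each trajectory has finitely many resets in each bounded time interval.
\item[2.2] For each $t\ge0$, the map $x\mapsto\pi_t(\phi(t,0,x))$ from $\D$ to $\M_t$ is continuous.
\end{itemize}
\end{assum}

\subsection{Intrinsic distance}

A \emph{path at time $t$} is a map $\gamma:[0,1]\to\D$ with the following properties.
It is $C^1$ on an open \emph{support set} $\Os\subset(0,1)$ whose complement in $[0,1]$ is countable.
It is continuous at $0$ and $1$.
At every other $r$ it has one-sided limits, and $\gamma(r^-)\sim_t\gamma(r)\sim_t\gamma(r^+)$.\footnote{These are the smoothly $\R_t$-connected paths of~\cite{BLC}.
There the value $\gamma(r)$ is left free at interior points outside $\Os$; replacing it by $\gamma(r^+)$ changes neither the length nor the endpoints.}
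Its length is $L(\gamma)=\int_{\Os}|D\gamma(r)|\,dr$.

The \emph{intrinsic distance} $d_t(x,y)\in[0,\infty]$ is the infimum of the lengths of paths at time $t$ from $x$ to $y$.
Concatenation gives the triangle inequality.
Straight segments and piecewise constant paths give
\begin{equation}
\label{eq:d}
d_t(x,y)\le|x-y|\ \text{ if $x,y$ share a mode},\qquad
d_t(x,y)=0\ \text{ if } x\sim_t y.
\end{equation}
Thus, for each $p\in\D$, the function $d_t(p,\cdot):\D\to[0,\infty]$ is continuous and constant on equivalence classes.
It therefore descends to a continuous function on $\M_t$.

\subsection{Contraction regions}

A set $\C\subset\D$ is \emph{forward-invariant} if it contains every trajectory started in it at time $0$, including the states from which resets occur.\footnote{The last clause is automatic if $\C$ is closed or is a union of equivalence classes at each time.
It is also used in the proof in~\cite{BLC}.
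Without it, one could delete a time-invariant guard from $\C$ and make~\eqref{eq:Xi} vacuous.}
The infinitesimal contraction conditions on $\C$, with rate $c\in\Rbb$, are that for all $t\ge0$ and $j\in\J$,
\begin{align}
\mu(D_x\F_j(t,x))&\le c &&\text{for all } x\in(\C\cap\D_j)\setminus\G(t),\label{eq:mu}\\
\|\Xi(t,x)\|&\le1 &&\text{for all } x\in\C\cap\G(t).\label{eq:Xi}
\end{align}

A state $x\in\C$ is \emph{admissible} at time $t$ unless it is strictly inside the guard and $\|D_x\R(t,x)\|>1$.
In particular, every state of $\C$ outside the interior of the guard is admissible.
A path is admissible if its values on some support set are admissible states.
We write $d_t^{\C}(x,y)$ for the infimum of the lengths of admissible paths at time $t$ from $x$ to $y$.

The following Proposition contains all of the differential calculus needed for the main result.

\begin{prop}[one good pair]
\label{prop:pair}
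Under Assumptions~\ref{assum:system} and~\ref{assum:flow}.1, let $\C$ be forward-invariant and satisfy~\eqref{eq:mu} and~\eqref{eq:Xi}.
Fix $T\ge0$ and $K>e^{cT}$, and put $\Psi=\phi(T,0,\cdot)$.
Then every uncountable set $S\subset\D_j$ of states admissible at time $0$ contains distinct $x,x'$ with
\[
d_T(\Psi(x),\Psi(x'))\le K|x-x'|.
\]
\end{prop}

\begin{proof}
On $[0,T]$, the trajectory from $x_0\in S$ consists of arcs in modes $j_0,\dots,j_m$.
Arc $k$ runs from $x_k$ at time $t_k$ to $y_k$ at time $t_{k+1}$, where $0=t_0\le\dots\le t_{m+1}=T$ and $y_m=\Psi(x_0)$.
The first and last arcs may have zero duration.
Writing $\R_k=\R_{j_{k-1},j_k}$ and $g_k=g_{j_{k-1},j_k}$, we have
\begin{align}
y_k&=\phi_{j_k}(t_{k+1},t_k,x_k), &&0\le k\le m,\label{eq:arc}\\
x_k&=\R_k(t_k,y_{k-1}), &&1\le k\le m,\label{eq:reset}\\
0&=g_k(t_k,y_{k-1}), &&1\le k\le m.\label{eq:guard}
\end{align}
The last equation holds because $g_k>0$ outside the guard and $g_k\le0$ at the reset.
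Its only exception occurs when $x_0$ is strictly inside the guard.
In that case we replace it, for $k=1$, by $t_1=0$.

There are countably many finite mode sequences.
After passing to an uncountable subset of $S$, we may therefore assume that all trajectories have the same mode sequence, and that all or none of them are exceptional.
Their \emph{records} $Z=(t_1,\dots,t_m,x_0,y_0,\dots,x_m,y_m)$ form an uncountable subset of a Euclidean space, so one record $Z$ is the limit of other records $Z^n$.
Along a subsequence, $(Z^n-Z)/|Z^n-Z|_2$ converges to a unit vector $\delta Z$.
All records satisfy the same $C^1$ equations, so $\delta Z$ satisfies their linearizations at $Z$.

Denote the components of $\delta Z$ by $\delta t_k,\delta x_k,\delta y_k$, set $\delta t_0=\delta t_{m+1}=0$, and put
\[
v_k=\delta x_k-\F_{j_k}(t_k,x_k)\,\delta t_k,\qquad
w_k=\delta y_k-\F_{j_k}(t_{k+1},y_k)\,\delta t_{k+1}.
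\]
By~\eqref{eq:ode}, the linearizations of~\eqref{eq:arc}--\eqref{eq:guard} are
\begin{align}
w_k&=D_x\phi_{j_k}\,v_k,\label{eq:larc}\\
v_k&=D_x\R_k\,w_{k-1}-(\F^+-D_x\R_k\,\F^--D_t\R_k)\,\delta t_k,\label{eq:lreset}\\
0&=D_xg_k\,w_{k-1}+\dot g_k\,\delta t_k,\label{eq:lguard}
\end{align}
where the coefficients in the last two lines are evaluated at $(t_k,y_{k-1})$.

By~\eqref{eq:mu},~\eqref{eq:larc}, and Coppel's inequality, $|w_k|\le e^{c(t_{k+1}-t_k)}|v_k|$.
Eliminating $\delta t_k$ from~\eqref{eq:lreset} and~\eqref{eq:lguard} gives $v_k=\Xi(t_k,y_{k-1})\,w_{k-1}$, so $|v_k|\le|w_{k-1}|$ by~\eqref{eq:Xi}.
In the exceptional case $\delta t_1=0$ and $v_1=D_x\R_1\,w_0$, so $|v_1|\le|w_0|$ by admissibility.
Since $v_0=\delta x_0$ and $w_m=\delta y_m$, we obtain
\[
|\delta y_m|\le e^{cT}|\delta x_0|.
\]
Moreover $\delta x_0\ne0$.
Otherwise every $v_k$ and $w_k$ would vanish, then every $\delta t_k$ because $\dot g_k\ne0$, and hence $\delta Z$ itself.
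Therefore
\[
\frac{|\Psi(x_0^n)-\Psi(x_0)|}{|x_0^n-x_0|}\longrightarrow\frac{|\delta y_m|}{|\delta x_0|}\le e^{cT}<K.
\]
By~\eqref{eq:d}, the pair $x_0,x_0^n$ has the required property for large $n$.
\end{proof}

\section{Main result}
\label{sec:main}

Continuity of the flow now turns one good pair in every uncountable set into a bound for all pairs.

\begin{thm}
\label{thm:main}
Under Assumptions~\ref{assum:system} and~\ref{assum:flow}, let $\C\subset\D$ be forward-invariant and satisfy the matrix measure condition~\eqref{eq:mu} and the saltation condition~\eqref{eq:Xi}.
Then, for all $t\ge0$ and $\xi,\zeta\in\C$,
\begin{equation}
\label{eq:main}
d_t(\phi(t,0,\xi),\phi(t,0,\zeta))\le e^{ct}\,d_0^{\C}(\xi,\zeta),
\end{equation}
where $d_0^{\C}$ is the initial distance along admissible paths.
\end{thm}

\begin{proof}
Suppose that~\eqref{eq:main} fails at $t=T$.
Put $\Psi=\phi(T,0,\cdot)$ and $f(x)=d_T(\Psi(\xi),\Psi(x))$.
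Then there are a constant $K>e^{cT}$ and a path $\gamma$ at time $0$ from $\xi$ to $\zeta$, admissible on a support set $\Os$, such that $KL(\gamma)<f(\zeta)$.

The function $f:\D\to[0,\infty]$ is continuous by Assumption~\ref{assum:flow}.2 and the observation after~\eqref{eq:d}.
It is constant on $\sim_0$-classes, because $x\in\G(0)$ and $\R(0,x)$ have the same trajectory.
Hence
\[
h(r)=f(\gamma(r))-K\int_0^r|D\gamma(s)|\,ds
\]
is continuous on $[0,1]$, and $h(0)=0<h(1)\le\infty$.

For each level $a\in(0,h(1))$, let $r_a$ be the first parameter at which $h=a$.
By the intermediate value theorem, $r_a$ exists and is strictly increasing in $a$.
The set $\Os$ has countable complement and countably many components, so one component contains uncountably many of the $r_a$.
For any two of these, with $a<b$, the triangle inequality gives
\begin{align*}
d_T\big(\Psi(\gamma(r_a)),\Psi(\gamma(r_b))\big)
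&\ge f(\gamma(r_b))-f(\gamma(r_a))\\
&=b-a+K\int_{r_a}^{r_b}|D\gamma(s)|\,ds
\;>\;K|\gamma(r_b)-\gamma(r_a)|.
\end{align*}
In particular, these states $\gamma(r_a)$ are distinct.
They form an uncountable set of admissible states in one mode, and no two of them satisfy the conclusion of Proposition~\ref{prop:pair}.
This is a contradiction.
\end{proof}

\begin{rem}[unrestricted initial distance]
Whenever $d_0^{\C}(\xi,\zeta)=d_0(\xi,\zeta)$, inequality~\eqref{eq:main} is exactly the conclusion of~\cite[Thm.~1]{BLC}.
This is the case if nearly shortest paths can be chosen in $\C$ and outside the interior of the guard, as the proof there presupposes.
It is also the case for all pairs if $\C=\D$ and $\|D_x\R\|\le1$ strictly inside the guard at time $0$, for instance with identity resets and a common norm.
\end{rem}

One could instead read~\cite[Thm.~1]{BLC} as restricting the paths on both sides of the inequality.
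That version also follows, if we reinstate the part of~\cite[Assumption~2.3]{BLC} which says that the flow carries paths to paths.

\begin{corollary}
\label{cor:length}
Under the hypotheses of Theorem~\ref{thm:main}, let $\gamma$ be an admissible path at time $0$.
If $\psi=\phi(t,0,\gamma(\cdot))$ is a path at time $t$, then $\psi$ is admissible and $L(\psi)\le e^{ct}L(\gamma)$.
Consequently, if $\psi$ is a path for every such $\gamma$, then~\eqref{eq:main} holds with $d_t^{\C}$ in place of $d_t$.
\end{corollary}

\begin{proof}
Intersect a support set of $\psi$ with one on which $\gamma$ is admissible.
On this common support set, $\psi$ takes values in $\C\setminus\G(t)$, so it is admissible.
Suppose that $|D\psi|>K|D\gamma|$ at a point of this set, for some $K>e^{ct}$.
By continuity of the derivatives, $|\psi(r)-\psi(r')|>K|\gamma(r)-\gamma(r')|$ for all distinct $r,r'$ in a small interval $I$.
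Then $S=\gamma(I)$ is uncountable, and the last display in the proof of Proposition~\ref{prop:pair} gives a contradiction.
Thus $|D\psi|\le e^{ct}|D\gamma|$ on the common support set, and we integrate.
\end{proof}

\section{Necessity of the correction}
\label{sec:necessity}

Admissibility places two restrictions on a path, and neither can be omitted.
Each example below satisfies all the printed hypotheses of~\cite[Thm.~1]{BLC} with $c=0$, yet the unrestricted distance increases.
Those hypotheses include three that we have not needed:
$D_xg_{j,j'}$ never vanishes;
$\C$ is simply connected in the quotient;
and the flow carries each path to a path, with locally constant mode sequence on a support set (Assumption~2.3 there).

\begin{example}[a shortcut outside the region]
Take one mode $\Rbb^2$, with the Euclidean norm and no guard.
In polar coordinates let
\[
\C=\{1\le\rho\le2,\ |\theta|\le3\pi/4\}.
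\]
Choose a smooth, compactly supported vector field given by $\dot\rho=0$, $\dot\theta=-\theta$ near $\C$.
The flow is smooth, and $\C$ is closed, simply connected, and forward-invariant.
On $\C$, the symmetric part of the Jacobian is $\operatorname{diag}(0,-1)$ in the orthonormal polar frame, so $\mu(D_x\F)=0$.
The states with $\rho=1$ and $\theta=\pm3\pi/4$ are at distance $\sqrt2$.
At time $\log(3/2)$ they have $\theta=\pm\pi/2$ and are at distance $2$.
\end{example}

\begin{example}[a shortcut inside the guard]
Take $\D_1=\D_2=\Rbb$, $\F_1=\F_2=1$, and $\C=\D$.
Mode $2$ has no guard.
All of mode $1$ is guard, with $g_{1,2}(x)=-e^x$ and $\R(x)=-x^2\in\D_2$.
Then $\mu(D_x\F_j)=0$, and~\eqref{eq:salt} gives $\Xi=1$.

Let $P:\D\to\D_2$ equal $\R$ on $\D_1$ and the identity on $\D_2$.
This map identifies the quotient with a line, and the flow from time $s$ to time $t$ is $x\mapsto P(x)+t-s$.
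Since $P$ is smooth on each mode and constant on equivalence classes, the flow is continuous and carries paths to paths.
The mode sequence depends only on the initial mode.

The states $1,2\in\D_1$ are at distance at most $1$.
At time $4$ they have reached $3,0\in\D_2$.
No positive point of $\D_2$ is identified with another state, so any path between these two must traverse $(0,3)\subset\D_2$.
Their distance is therefore $3$.
\end{example}

\section{Discussion}
\label{sec:disc}

\subsection{Comparison with the earlier proof}

The proof in~\cite{BLC} first constructs differentiable time-of-impact maps.
It then differentiates a nested composition of these maps with flows and resets, and takes a limit across the impact to obtain a variational equation with jumps.
Finally, it bounds the solution of that equation and integrates over the transported path, whose regularity is assumed.

We retain Coppel's inequality and the elimination that produces $\Xi$.
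Impact times are coordinates of a record, so we never solve for them or prove that they vary continuously.
Nearby trajectories with the same mode sequence and nearby impact times are supplied by counting.
The transported path enters Theorem~\ref{thm:main} only through the continuous scalar function $h$.

\subsection{The assumption on transported paths}

Assumption~2.3 of~\cite{BLC} quantifies over all paths, and it can fail in very simple systems.
Take $\D_1=\D_2=\Rbb$ and $\F_1=\F_2=1$, with the identity reset from $\{x\ge0\}\subset\D_1$ to $\D_2$.
Let $\beta\ge0$ be a smooth function on $[0,1]$ whose zero set is the Cantor set, and put $\gamma(r)=-1-\beta(r)\in\D_1$.
Then $\phi(1,0,\gamma(r))$ lies in $\D_2$ exactly when $r$ is in the Cantor set.
It has uncountably many discontinuities, so it is not a path.
Theorem~\ref{thm:main} nevertheless applies, with $c=0$, $\C=\D$, and $d_0^{\C}=d_0$.

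\subsection{Sources of the ideas}

The model and conditions~\eqref{eq:mu}--\eqref{eq:Xi} are those of~\cite{BC,BLC}.
Obtaining $\Xi$ from the linearized guard and reset equations is classical; see~\cite{AG} and the account in~\cite[Sec.~III-B]{Kong}.
The vector $\delta Z$ is a contingent direction, in Bouligand's sense, to the set of records.
Selecting an extreme point of each level set of a continuous function is the device behind Zygmund's monotonicity criterion~\cite{Saks}.
The principle that a continuous map inherits a Lipschitz bound from its pieces is familiar when there are finitely many pieces~\cite{Hager,Scholtes}, and related results with exceptional sets appear in~\cite{LeoSt}.
Our contribution is to combine these ideas with a count of trajectory records, so that nothing need be known about how the pieces fit together beyond continuity of the flow.

\section{Conclusion}

For non-Zeno hybrid systems with $C^1$ components, transverse guards, and continuous flow, the contraction estimate of Burden, Libby, and Coogan follows from one linearization, the pigeonhole principle, and the intermediate value theorem.
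The initial distance has to be measured along admissible paths, but no regularity of the transported paths is required.

\end{document}
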